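# On the critical width of Physics Informed Neural Networks with mollified $H^{-1}$ forcing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forcing term in $H^{-1}$ must be regularised before it can enter the $L^2$ loss of a Physics Informed Neural Network. The minimisers are known to converge if the network grows first and the regularisation is removed afterwards. We determine how the two limits must be coupled. We consider the Poisson equation on a smooth domain, mollification at scale $\varepsilon$, an exactly integrated loss, and shallow networks with at most $M$ neurons and unrestricted weights. In one dimension, $\mathrm{ReLU}^k$ minimisers ($k\ge2$) converge in $H^1$ for all data if and only if $M\gtrsim\varepsilon^{-2k/(2k-1)}$. In dimension $d\ge2$, if $M\varepsilon^2\to0$, then for generic data the minimisers over sine networks tend to *zero* along a subsequence. The same holds for $\tanh$ networks if $d\ge3$ and $M\varepsilon^2\log^2(1/\varepsilon)\to0$. Conversely, if $d\ge2$, $M\gtrsim\varepsilon^{-2}$, and the width is selected by an explicit vanishing penalty, the minimisers converge for all data in $H^s_{\rm loc}$, $s<2-d/2$. The upper bounds rest on a nonlinear duality estimate which does not require the loss to stay bounded.

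## 1 Introduction

### 1.1 Rough data and Neural Networks

Physics Informed Neural Networks (PINNs) minimise the $L^2$ residual of a differential equation over a set of networks. Gazoulis, Gkanis and Makridakis [1] showed that coercivity of the loss, together with approximation properties of the networks, yields convergence of the minimisers under low regularity.

For $f\in H^{-1}$ the loss is not defined. In [1, Section 3.3] they replace $f$ by functions $f_\varepsilon\in L^2$ which converge to it in $H^{-1}$, and apply their theory for each fixed $\varepsilon$. They point out that the resulting problem behaves differently from least squares finite elements, and call for further study.

In a computation, $\varepsilon$ and the network are chosen together. We show how far the argument of [1] extends to this joint limit. Our main findings are the following.

(i) A coupling condition is necessary. A minimiser places its neurons where they reduce the $L^2$ residual most. A component of the data which is negligible in $H^{-1}$ can therefore occupy all of them, and the rest of the data is then ignored.

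(ii) The loss itself need not be small. It suffices that the *gain from a few additional neurons* tends to zero. This observation gives the optimal coupling exponents.

### 1.2 Model problem and its regularised loss

Let $\Omega\subset\mathbb R^d$ be a bounded domain with $C^\infty$ boundary, with $\Omega=(0,1)$ if $d=1$. For $f\in H^{-1}(\mathbb R^d)$, let $u\in H^1_0(\Omega)$ solve $-\Delta u=f$ in $\Omega$.

Fix a real $\rho\in C_c^\infty(\mathbb R^d)$ with $\int\rho=1$, and $\xi_0>0$ such that $|\hat\rho(\xi)|\ge1/2$ for $|\xi|\le\xi_0$. Put $\rho_\varepsilon=\varepsilon^{-d}\rho(\cdot/\varepsilon)$ and $f_\varepsilon=\rho_\varepsilon*f$. Plancherel's theorem and dominated convergence give
$$
f_\varepsilon\to f\ \text{ in }H^{-1},\qquad \|f_\varepsilon\|_{H^j}=o(\varepsilon^{-1-j}),\quad j\ge0. \tag{1}
$$

We write $\|\cdot\|$ for the norm of $L^2(\Omega)$. For $F\in L^2(\Omega)$ we use the loss of [1, Section 3.2],
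$$
\mathcal E(v;F)=\|\Delta v+F\|^2+\|v\|_{H^{1/2}(\partial\Omega)}^2,
$$
with the Slobodeckij norm on the boundary. If $d=1$, the last term means $v(0)^2+v(1)^2$.

Let $\|v\|_*^2=\mathcal E(v;0)$, with inner product $(\cdot,\cdot)_*$, and let $u^F\in H_0^1(\Omega)$ solve $-\Delta u^F=F$. Then
$$
\mathcal E(v;F)=\|v-u^F\|_*^2,\qquad c\|v\|_{H^1(\Omega)}\le\|v\|_*\le C\|v\|_{H^2(\Omega)}. \tag{2}
$$
In particular, for each fixed $F$ the loss is energy stable in the sense of [1].

### 1.3 Discrete Spaces generated by shallow networks

The activation $\sigma$ is $\sin$, $\tanh$, or $\mathrm{ReLU}^k(t)=\max(t,0)^k$ with an integer $k\ge2$. We set
$$
V_m=\Big\{a+a'\cdot x+\sum_{i=1}^m c_i\,\sigma(w_i\cdot x+b_i)\Big\},\qquad E_m(F)=\inf_{v\in V_m}\mathcal E(v;F).
$$
All parameters are unrestricted. The sets $V_m$ are closed under scalar multiplication, and $V_m+V_n\subset V_{m+n}$.

If $d=1$, the affine term can always be used to remove the boundary values. Our one-dimensional results therefore also cover exactly imposed boundary conditions.

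### 1.4 Discrete minimisation on $V_m$

Infima over networks need not be attained (see, e.g., [2]), so we allow a tolerance.

**Definition 1.** Let $\eta>0$. A function $v\in V_m$ is an *$\eta$-minimiser of width $m$* if $\mathcal E(v;F)\le E_m(F)+\eta$. Given $M\ge1$ and $\tau\ge0$, we call $v$ an *$(M,\tau,\eta)$-minimiser* if, for some $m\le M$, we have $v\in V_m$ and
$$
\mathcal E(v;F)+\tau m\le E_n(F)+\tau n+\eta\qquad\text{for all }0\le n\le M. \tag{3}
$$

For $\tau=0$ this is the usual minimisation over $V_M$. For $\tau>0$ the penalty only selects the width, since $v$ is still an $\eta$-minimiser of width $m$.

Throughout, $\varepsilon_\ell\to0$ and $\eta_\ell\to0$ are positive sequences, and $M_\ell\ge1$ are integers. We usually omit the index $\ell$. Unless stated otherwise, $F=f_\varepsilon$.

## 2 Our results

*Stability without bounded energies.* By (2), $\|v-u^F\|_{H^1}^2\le C\mathcal E(v;F)$. In Proposition 2 we replace the right-hand side by
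$$
\mathcal E(v;F)-E_{m+q}(F),\qquad v\in V_m,
$$
where $q$ depends only on $\sigma$. The error is measured in $H^1$ if $d=1$, and in $H^s_{\rm loc}$, $s<2-d/2$, if $d\ge2$. For minimisers these differences telescope in $m$, so for most widths the error bound gains a factor $m^{-1/2}$.

*Critical width in several dimensions.* If $\liminf M\varepsilon^2>0$, an explicit penalty $\tau\to0$ gives convergence for every $f$ (Theorem 3). Theorem 8 is the converse. Let $\sigma=\sin$, $d\ge2$ and $\liminf M\varepsilon^2=0$. Then for a residual set of $f\in H^{-1}$ the minimisers tend to zero along a subsequence, simultaneously for all $\tau\in[0,1]$.

Thus, for sine networks, every datum admits a convergent choice $\tau\to0$ if and only if $M\gtrsim\varepsilon^{-2}$. For $\tanh$ networks and $d\ge3$ the threshold is the same, up to a factor $\log^2(1/\varepsilon)$. The exponent does not depend on $d$, although a mesh of size $\varepsilon$ has about $\varepsilon^{-d}$ cells.

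*Critical width in one dimension.* For $\mathrm{ReLU}^k$ networks no selection of the width is needed. By Theorem 11, the minimisers over $V_M$ converge in $H^1$ for all $f\in H^{-1}$ if and only if
$$
\liminf M^{2k-1}\varepsilon^{2k}>0.
$$
For a point source on an $L^2$ background which is not piecewise polynomial away from the source, the exact condition is $M^{2k-1}\varepsilon\to\infty$.

The obstruction is caused by the nonlinearity of $V_m$. For $k\ge3$, the linear subspace with uniform knots converges on the same counterexamples without any coupling (Remark 13). Corollary 12 shows that the gain $m^{-1/2}$ is optimal for unmollified data too.

*Scope.* We study approximate global minimisers of the exactly integrated loss, for shallow networks only. For $d\ge2$ we do not prove $H^1$ convergence at the critical width, and without the penalty we do not exclude a vanishing fraction of exceptional widths. The lower bound $\varepsilon^{-2}$ is not proved for $\tanh$ when $d=2$, or for $\mathrm{ReLU}^k$ when $d\ge2$.

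*Previous works.* The closest work is [1]; see [3] for a recent account of its framework. For linear least squares methods, regularisation of $H^{-1}$ data is analysed in [4]. Losses adapted to the $H^{-1}$ norm are developed in [5].

Known failures of PINNs come from finite sampling [6, 7], discontinuous coefficients [8], or weak boundary norms [9]. Training difficulties for Dirac sources are studied in [10]. None of these mechanisms is present in our examples. We know of no earlier necessary condition linking the width to the mollification scale.

Several of our tools are classical:

- Inequality (5) is the basic step in the analysis of greedy algorithms, and selecting the number of terms by a penalty is also standard there [11, 12].
- The rank arguments of Section 4 belong to the tradition of Prony's method [13, 14].
- The orthogonal expansion of ridge functions is due to [15, 16], and was used for approximation lower bounds in [17, 18].
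- Knot removal is a standard spline technique [19]. The asymptotic density of optimal knots for a *fixed* function [20] suggests the exponents in Theorem 11, but does not apply to data that vary with the width.

## 3 Upper bounds

### 3.1 Stability

Put $q=1$ for $\sin$ and $\tanh$, and $q=k$ for $\mathrm{ReLU}^k$.

**Proposition 2 (Duality estimate).** Let $d\ge2$, $s<2-d/2$ and $\chi\in C_c^\infty(\Omega)$. There is $C$ such that, for all $F\in L^2(\Omega)$, $m\ge0$ and $v\in V_m$,
$$
\|\chi(v-u^F)\|_{H^s(\mathbb R^d)}^2\le C\big(\mathcal E(v;F)-E_{m+q}(F)\big). \tag{4}
$$
If $d=1$, the same holds with $\|v-u^F\|_{H^1(0,1)}^2$ on the left.

**Proof.** Put $e=v-u^F$, $\gamma^2=\mathcal E(v;F)-E_{m+q}(F)$ and $\Lambda z=(e,z)_*$. For $\psi\in V_q$ we have $\mathcal E(v+t\psi;F)\ge E_{m+q}(F)$ for all real $t$. Minimising in $t$ gives
$$
|\Lambda\psi|\le\gamma\|\psi\|_*\le C\gamma\|\psi\|_{H^2(\Omega)},\qquad\psi\in V_q. \tag{5}
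$$

*Step 1: ridge functions.* Let $\Omega\subset\{|x|<R\}$ and $|w|=1$. For $\phi\in L^2(-R,R)$, let $I\phi$ solve $(I\phi)''=\phi$ with $I\phi(0)=(I\phi)'(0)=0$. The function $I\phi(w\cdot x)$ has $H^2(\Omega)$ norm at most $C\|\phi\|_{L^2(-R,R)}$. Hence
$$
\Lambda\big(I\phi(w\cdot x)\big)=\int a_w\phi
$$
for some $a_w\in L^2(\mathbb R)$ supported in $[-R,R]$. We claim that
$$
\int_{\lambda\le|\xi|\le2\lambda}|\hat a_w(\xi)|^2\,d\xi\le C\gamma^2\lambda\qquad\text{for all }\lambda>0. \tag{6}
$$

For $\sigma=\sin$, (5) gives $|\hat a_w|\le C\gamma$ directly. Otherwise let $\theta$ be $\tanh''$ or the cardinal B-spline of degree $k-2$, respectively. Then $\theta$ is the second derivative of a network with $q$ neurons, and $\hat\theta\ne0$ on $1\le|\xi|\le2$. By (5),
$$
\Big|\int a_w(t)\,\theta(\lambda(t-b))\,dt\Big|^2\le C\gamma^2\int_{-R}^R\theta(\lambda(t-b))^2\,dt .
$$
Integrating over $b\in\mathbb R$ and using Plancherel's theorem, we get
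$$
\lambda^{-2}\int|\hat a_w(\xi)|^2|\hat\theta(\xi/\lambda)|^2\,d\xi\le C\gamma^2\lambda^{-1},
$$
which proves (6).

*Step 2: smooth functions.* For $\xi\in\mathbb R$,
$$
\Lambda(e^{i\xi w\cdot x})=\Lambda(1)+i\xi\,\Lambda(w\cdot x)-\xi^2\hat a_w(-\xi).
$$
Use polar coordinates, (5) and (6), and sum over dyadic shells. For $t>2+d/2$ this gives
$$
\int_{\mathbb R^d}|\Lambda(e^{i\zeta\cdot x})|^2(1+|\zeta|)^{-2t}\,d\zeta\le C\gamma^2 .
$$
Extension to $\mathbb R^d$, Fourier inversion and the Cauchy–Schwarz inequality now yield
$$
|\Lambda z|\le C\gamma\|z\|_{H^t(\Omega)},\qquad t>2+d/2. \tag{7}
$$

*Step 3: the dual problem.* Let $d\ge2$. The boundary inner product has the form $\langle\mathcal R\,\cdot,\cdot\rangle_{L^2(\partial\Omega)}$, where
$$
\mathcal Rz(x)=z(x)+2\,\mathrm{p.v.}\!\int_{\partial\Omega}\frac{z(x)-z(y)}{|x-y|^d}\,dS_y .
$$
This is a positive elliptic pseudodifferential operator of order one, so $\mathcal R^{-1}$ is bounded on every $H^j(\partial\Omega)$; see [21, Chapters 7–8].

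For $\phi\in C_c^\infty(\mathbb R^d)$, solve
$$
-\Delta\psi=\chi\phi,\quad\psi|_{\partial\Omega}=0;\qquad\quad -\Delta z=\psi,\quad z|_{\partial\Omega}=-\mathcal R^{-1}\partial_n\psi .
$$
Green's formula gives $\int e\chi\phi=\Lambda z$. Since $\psi$ is harmonic in a fixed neighbourhood of the boundary, every Sobolev norm of $\partial_n\psi$ is bounded by $C\|\phi\|_{H^{-s}}$. Elliptic regularity then gives $\|z\|_{H^{4-s}(\Omega)}\le C\|\phi\|_{H^{-s}}$. As $4-s>2+d/2$, (7) implies (4).

If $d=1$, (5) with affine $\psi$ gives $|e(0)|+|e(1)|\le C\gamma$. Apply (7) with $t=3$ and $z=u^\psi$, $\psi\in H_0^1(0,1)$. This gives $\|e''\|_{H^{-1}}\le C\gamma$, and the claim follows. ∎

### 3.2 Convergence of the minimisers

**Theorem 3 (Convergence above the critical width).** Let $d\ge2$, $s<2-d/2$, $f\in H^{-1}(\mathbb R^d)$ and $\liminf M\varepsilon^2>0$. Put
$$
\tau=2\big(\|f_\varepsilon\|^2+1\big)/M .
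$$
Then $\tau\to0$, and the following hold.

(a) Every sequence of $(M,\tau,\eta)$-minimisers converges to $u$ in $H^s_{\rm loc}(\Omega)$. In particular, it converges in $L^2_{\rm loc}(\Omega)$ if $d\le3$.

(b) Without any penalty, the $\eta$-minimisers of width $m$ converge to $u$ in the same sense, uniformly over all but $o(M)$ of the widths $m\le M$.

**Proof.** By (1), $\tau\to0$ and $u^{f_\varepsilon}\to u$ in $H^1$. Let $\ell$ be large, so that $\eta\le1$ and $M\ge2q$.

Taking $n=0$ in (3) gives $\tau m\le\|f_\varepsilon\|^2+1$, hence $m\le M/2$. We may therefore take $n=m+q$ in (3), and obtain
$$
\mathcal E(v;f_\varepsilon)-E_{m+q}(f_\varepsilon)\le q\tau+\eta .
$$
Proposition 2 proves (a).

For (b), note that $\sum_m(E_m-E_{m+q})\le qE_0\le qM\tau$. Hence $E_m-E_{m+q}\le\sqrt\tau$ for all but $qM\sqrt\tau$ widths, and Proposition 2 applies again. ∎

## 4 Lower bounds in several dimensions

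### 4.1 Rigid networks

We look for networks which need all their neurons, even approximately, but which are almost invisible in the energy norm. Given $A=A_\ell\to\infty$, we call a sequence $z=z_\ell\in V_M$ *rigid* if it has the following three properties.

**[R1]** There is $c>0$ such that, for large $\ell$, $\|\Delta(v-z)\|^2\ge c(M-m)$ for all $m\le M$ and $v\in V_m$.

**[R2]** If, along a subsequence, $v\in V_M$ and $\|\Delta(v-Az)\|$ is bounded, then $\Delta(v-Az)\rightharpoonup0$ in $L^2(\Omega)$.

**[R3]** We have $\|Az\|_{H^1(\Omega)}\to0$, and there are $f^{(\ell)}\to0$ in $H^{-1}(\mathbb R^d)$ with $\|\rho_\varepsilon*f^{(\ell)}+A\Delta z\|\to0$.

**Proposition 4.** Let $z$ be rigid, and suppose that $g_\ell:=F_\ell+A\Delta z$ converges in $L^2(\Omega)$. If $v_\ell$ are $(M,\tau_\ell,\eta)$-minimisers for the data $F_\ell$, with $0\le\tau_\ell\le1$, then $v_\ell\to0$ in $H^1(\Omega)$.

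**Proof.** Let $m$ be the width in (3) and put $e=v_\ell-Az$. By [R3], $E_M(F_\ell)\le\mathcal E(Az;F_\ell)=\|g_\ell\|^2+o(1)$. Thus
$$
\|\Delta e+g_\ell\|^2+\|v_\ell\|_{H^{1/2}(\partial\Omega)}^2\le\|g_\ell\|^2+(M-m)+o(1). \tag{8}
$$
Together with [R1], this gives
$$
cA^2(M-m)\le\|\Delta e\|^2\le2(M-m)+C .
$$
Hence $m=M$ for large $\ell$, and $\|\Delta e\|$ is bounded. By [R2], $\int g_\ell\,\Delta e\to0$. Expanding the square in (8), we find that both $\|\Delta e\|$ and $\|v_\ell\|_{H^{1/2}(\partial\Omega)}$ tend to zero. The conclusion follows from (2) and [R3]. ∎

Both constructions below use a frequency $\lambda$ with $\lambda/\sqrt M\to\infty$, and the amplitude
$$
A=(\lambda/\sqrt M)^{1/2}.
$$
For large $\ell$ we then have $A\le\lambda$ and $M\le\lambda^2$, while $A\sqrt M/\lambda\to0$.

We fix an open ball $B_*\supset\overline\Omega$. For matrices, $o(1)$ refers to the operator norm, and $\|\cdot\|_{\rm F}$ is the Frobenius norm.

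### 4.2 Sine networks

**Proposition 5.** If $\sigma=\sin$, $d\ge2$ and $M\varepsilon^2\to0$, a rigid sequence exists.

**Proof.** Put $\lambda=\xi_0/\varepsilon$. Using a planar lattice, choose a symmetric set $\Xi$ of $2M$ points in $\{\lambda/2\le|\xi|\le\lambda\}$, with mutual distances at least $c\lambda/\sqrt M$. Define
$$
z=-\frac12\sum_{\xi\in\Xi}|\xi|^{-2}e^{i\xi\cdot x}\in V_M,\qquad \Delta z=\frac12\sum_{\xi\in\Xi}e^{i\xi\cdot x}.
$$

Let $\tilde z$ be obtained by dividing each term of $z$ by $\hat\rho(\varepsilon\xi)$. It is real, and $\rho_\varepsilon*\tilde z=z$. Bessel's inequality for separated exponentials bounds the $H^1(B_*)$ norms of $z$ and $\tilde z$ by $C\sqrt M/\lambda$. So [R3] holds with $f^{(\ell)}=-A\operatorname{div}(1_{B_*}\nabla\tilde z)$.

Fix a ball $B(x_0,2a)\subset\Omega$, and $\phi\in C_c^\infty(B(0,a))$ with $\int\phi=1$. For $H\in L^2(\Omega)$ and $\xi,\xi'\in\Xi\cup\{0\}$, put
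$$
T(H)_{\xi\xi'}=\iint H(x_0+x+y)\,\phi(x)\phi(y)\,e^{-i\xi\cdot x-i\xi'\cdot y}\,dx\,dy .
$$
Bessel's inequality in $\mathbb R^{2d}$ gives $\|T(H)\|_{\rm F}\le C\|H\|$. An exponential of any frequency gives a matrix of rank at most one. Therefore $\operatorname{rank}T(\Delta v)\le2m$ for all $v\in V_m$.

Write
$$
T=\begin{pmatrix}T'&b\\ b^{\mathsf T}&t\end{pmatrix},
$$
where $T'$ is indexed by $\Xi$. The rapid decay of $\hat\phi$ and Schur's test give $G:=(\hat\phi(\xi-\xi'))_{\xi,\xi'\in\Xi}=I+o(1)$. Consequently all singular values of
$$
T'(\Delta z)=\tfrac12\,G\operatorname{diag}(e^{i\xi\cdot x_0})\,G^{\mathsf T}
$$
are at least $1/4$ for large $\ell$. The Eckart–Young theorem gives [R1].

Now let $v$ be as in [R2]. Then $T'(\Delta v)$ is invertible, with inverse of norm $O(1/A)$. Since $|\xi|\ge\lambda/2$ on $\Xi$, both $b(\Delta z)$ and $t(\Delta z)$ decay faster than any power of $\lambda$. In particular $b(\Delta v)=O(1)$.

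The matrix $T(\Delta v)$ has rank at most $2M$, so its Schur complement vanishes:
$$
t(\Delta v)=b(\Delta v)^{\mathsf T}\,T'(\Delta v)^{-1}\,b(\Delta v)=O(1/A).
$$
Thus the integral of $\Delta(v-Az)$ against $(\phi*\phi)(\cdot-x_0)$ tends to zero. As $x_0$, $a$ and $\phi$ vary, these test functions span a dense subspace of $L^2(\Omega)$. This proves [R2]. ∎

### 4.3 Networks with $\tanh$ activation

In this subsection $h(t)=\lambda^{1/2}\tanh''(\lambda t)$. We first show that a single neuron which resembles $h$ modulo polynomials must be steep, even if its weights are arbitrarily large.

We use a Nikolskii inequality of the type studied in [22]. If $Q$ belongs to an $n$-dimensional translation invariant space of real analytic functions, then
$$
Q(t)^2\le\frac nb\int_{t-b}^{t+b}Q^2 . \tag{9}
$$
Indeed, the sum of the squares of an orthonormal basis in $L^2(0,b)$ is at most $n/b$ at some point. Apply the Cauchy–Schwarz inequality there, and translate that point to $t$.

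**Lemma 6.** Let $N\ge1$ and $N/\lambda\to0$. Suppose that $\tilde h(t)=a\tanh''(\mu(t-t_0))$ with $\mu>0$, that $p$ is a polynomial of degree less than $N$, and that
$$
\|\tilde h-p-h\|_{L^2(-1/2,1/2)}\to0 .
$$
Then $t_0\to0$. Moreover, for large $\ell$, we have $\mu\ge c\lambda/\log\lambda$ and $|a|\le\mu^C$, with absolute constants.

**Proof.** The function $y=\tilde h-p$ satisfies, for large $\ell$,
$$
\|y\|_{L^2(-1/2,1/2)}\le C,\qquad \sup_{|t|\le1/\lambda}y^2\ge c\lambda . \tag{10}
$$

*Step 1: location.* Since $\tanh''=-2\sinh/\cosh^3$, the function $y\cosh^3(\mu(t-t_0))$ lies in the span of $t^je^{\nu\mu t}$, where $j<N$ and $\nu=\pm1,\pm3$.

Suppose that, for some fixed $b\le1/4$, a subsequence satisfies $|t_0|\ge2b$ or $\mu\le1/b$. On $(-2b,2b)$ the factor $\cosh^3(\mu(t-t_0))$ is then comparable, with absolute constants, to a multiple of a single exponential. So $|y|$ is comparable there to the modulus of an element of a translation invariant space of dimension $4N$. By (9), $y^2\le CN/b$ on $(-b,b)$, which contradicts (10). Hence $t_0\to0$ and $\mu\to\infty$.

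*Step 2: amplitude.* We have $\|p\|_{L^2(-1/2,1/2)}\le C(1+|a|)$. The polynomial inequalities of Nikolskii and Bernstein–Walsh give
$$
|p(t)|\le H:=CN(1+|a|)e^{CN/\mu}\qquad\text{for }|\operatorname{Re}t|\le\tfrac14,\quad|\operatorname{Im}t|\le\tfrac4\mu .
$$
The entire function $G(\zeta)=y(t_0+\zeta/\mu)\cosh^3\zeta$ therefore satisfies
$$
\sup_{|\zeta|\le4}|G|\le CH,\qquad \|G\|_{L^2(-1,1)}\le C\mu^{1/2},\qquad |G(i\pi/2)|=2|a| .
$$
Apply the two-constants theorem to $\int_0^\zeta G$ in the disc $|\zeta|<4$ slit along $[-1,1]$, and then Cauchy's estimate at $i\pi/2$. For an absolute $\vartheta\in(0,1)$ we obtain $1+|a|\le C\mu^{\vartheta/2}H^{1-\vartheta}$. Substituting this in the definition of $H$ gives
$$
\log H\le C\big(N/\mu+\log(N\mu)\big). \tag{11}
$$

*Step 3: slope.* The function $y$ is holomorphic and bounded by $CH$ for $|\operatorname{Re}t|\le1/4$, $|\operatorname{Im}t|\le1/\mu$. By Bernstein's approximation theorem, it is within $1$, on $[-1/8,1/8]$, of a polynomial of degree at most
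$$
C\mu\log(H\mu)\le C\big(N+\mu\log(N\mu)\big).
$$
Applying (9) to this polynomial and using (10), we find $c\lambda\le N+\mu\log(N\mu)$. Since $N=o(\lambda)$, it follows that $\mu\ge c\lambda/\log\lambda$. Now (11) gives $|a|\le H\le\mu^C$. ∎

**Proposition 7.** If $\sigma=\tanh$, $d\ge3$ and $M\varepsilon^2\log^2(1/\varepsilon)\to0$, a rigid sequence exists.

**Proof.** After a translation and a dilation, which preserve [R1]–[R3] with a rescaled $\rho$, we may assume that $\Omega$ contains the unit ball $B$. Put
$$
\lambda=\frac{\xi_0}{4\varepsilon\log(1/\varepsilon)} .
$$
Since $d\ge3$, there are unit vectors $w_1,\dots,w_M$ within $1/A$ of $e_1$, with mutual distances at least $\varkappa=c/(A\sqrt M)$. Note that $\lambda\varkappa=cA\to\infty$. With signs $\iota_i=\pm1$ to be chosen, define
$$
z=\sum_{i=1}^M\iota_i\,\Theta(w_i\cdot x),\qquad \Theta(t)=\lambda^{-3/2}\tanh(\lambda t),\qquad \Theta''=h .
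$$

*Step 1: proof of* [R3]. Define real functions $b_i$ on $\mathbb R$ by
$$
\hat b_i(\xi)=1_{\{|\xi|\le\xi_0/\varepsilon\}}\,\frac{\widehat{\Theta'}(\xi)}{\hat\rho(\varepsilon\xi w_i)},
$$
and put $W=\sum_i\iota_i\,b_i(w_i\cdot x)\,w_i$. We have $\|b_i\|_{L^2(\mathbb R)}\le C/\lambda$. Averaging over the signs shows that they can be chosen so that
$$
\|z\|_{H^1(B_*)}^2+\|W\|_{L^2(B_*)}^2\le CM/\lambda^2 .
$$

Take $f^{(\ell)}=-A\operatorname{div}(1_{B_*}W)$. In $\Omega$, the function $-\rho_\varepsilon*f^{(\ell)}$ equals $A\Delta z$ with the frequencies $|\xi|>\xi_0/\varepsilon$ removed from $h$. Since
$$
|\hat h(\xi)|=\frac{\pi\lambda^{-1/2}(\xi/\lambda)^2}{|\sinh(\pi\xi/2\lambda)|},
$$
the removed part of $h$ has norm at most $Ce^{-\xi_0/(\lambda\varepsilon)}=C\varepsilon^4$. As $AM\varepsilon^4\to0$, [R3] follows.

*Step 2: expansion of ridge functions.* Let $\varpi$ be the image of Lebesgue measure on $B$ under $x\mapsto x_1$. Let $U_n$ be its orthonormal (Gegenbauer) polynomials, and write $\phi[n]=\int\phi\,U_n\,d\varpi$.

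Let $\mathcal P_n$ be the space of restrictions to the unit sphere $S$ of polynomials of degree at most $n$ with the parity of $n$. Its dimension is $D_n=\binom{n+d-1}{d-1}$. We equip $S$ with its normalised measure and use the following facts [16]:

- For unit vectors $w,w'$, the inner product of $U_n(w\cdot x)$ and $U_{n'}(w'\cdot x)$ in $L^2(B)$ is zero if $n\ne n'$, and is $U_n(w\cdot w')/U_n(1)$ if $n=n'$.
- The reproducing kernel of $\mathcal P_n$ in $L^2(S)$ is $D_nU_n(w\cdot w')/U_n(1)$.

For $v\in V_m$, write $\Delta v=\sum_{j=1}^m h_j(w_j'\cdot x)$ with $|w_j'|=1$. Define functionals on $\mathcal P_n$ by
$$
\nu_n(P)=\sum_j h_j[n]\,P(w_j'),\qquad \nu_n^*(P)=h[n]\sum_i\iota_i\,P(w_i).
$$
Let $\beta_n$ be the $L^2(B)$ norm of the component of degree $n$ of $\Delta(v-z)$. The two facts and the Cauchy–Schwarz inequality give
$$
\sum_n\beta_n^2\le\|\Delta(v-z)\|^2,\qquad |(\nu_n-\nu_n^*)(P)|\le\beta_nD_n^{1/2}\|P\|_{L^2(S)} . \tag{12}
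$$

We have $\sum h[n]^2\ge c$. The bound $|U_n(t)|\le C(1-t^2)^{-d/4}$ [23, §7.33] gives $|h[n]|\le C\lambda^{-1/2}$. The Gegenbauer differential equation gives
$$
\sum_n n(n+d)\,h[n]^2=\int(1-t^2)\,h'^2\,d\varpi\le C\lambda^2 . \tag{13}
$$
Since $h$ is odd, there are constants $c_1,c_2>0$ such that the set $\mathcal I$ of odd integers in $[c_1\lambda,c_2\lambda]$ satisfies
$$
\sum_{n\in\mathcal I}h[n]^2\ge c . \tag{14}
$$

We shall test with the even polynomials $\Phi_l$, of degree $2d(l-1)$, given by
$$
\Phi_l(\cos\alpha)=\Big(\frac{\sin l\alpha}{l\sin\alpha}\Big)^{2d}.
$$
They satisfy $0\le\Phi_l(\cos\alpha)\le\min\{1,C(l\alpha)^{-2d}\}$ for $0\le\alpha\le\pi/2$. Consequently:

(P1) $\int_S\Phi_l(w\cdot\omega)\,d\omega\le Cl^{1-d}$.

(P2) If $l\varkappa\to\infty$, then $\sum_i\Phi_l(w\cdot w_i)$ with its largest term omitted is $o(1)$, uniformly in $w\in S$. The same holds for any $\varkappa/2$-separated set of points near $e_1$.

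(P3) If $l\to\infty$ and $\Phi_l(\cos\alpha)\to1$ with $0\le\alpha\le\pi/2$, then $l\alpha\to0$.

*Step 3: proof of* [R1]. Take $l=\lfloor c_1\lambda/(4d)\rfloor$ and $p_i(\omega)=\Phi_l(w_i\cdot\omega)$. For $n\in\mathcal I$ the products $\omega_1p_ip_{i'}$ belong to $\mathcal P_n$. Let $T_n$ and $T_n^*$ be the $M\times M$ matrices of their values under $\nu_n$ and $\nu_n^*$.

By (P2), the matrix $(p_i(w_{i'}))$ is $I+o(1)$. Also $w_i\cdot e_1\to1$ uniformly. Hence
$$
T_n^*=h[n]\,(J+o(1)),\qquad J=\operatorname{diag}(\iota_i).
$$
For any matrix $(a_{ii'})$, the Cauchy–Schwarz inequality and (P2) give
$$
\Big(\sum a_{ii'}p_ip_{i'}\Big)^2\le C\sum a_{ii'}^2\,p_i .
$$
By (P1) and (12), it follows that $\|T_n-T_n^*\|_{\rm F}\le C\beta_n$.

Since $\operatorname{rank}T_n\le m$, the Eckart–Young theorem yields $\beta_n^2\ge c\,h[n]^2(M-m)$. Summing over $\mathcal I$ and using (14) proves [R1].

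*Step 4: the directions are determined.* For [R2], divide the given network by $A$. We then have $v\in V_M$ with $\|\Delta(v-z)\|\to0$. By (12) and (14), there is $n\in\mathcal I$ with $h[n]\ne0$ and $\beta_n=o(|h[n]|)$. Thus $T:=T_n/h[n]=J+o(1)$.

We can factor
$$
T=Y^{\mathsf T}KY,\qquad Y_{ji}=p_i(w_j'),
$$
with $K$ diagonal. All these matrices are square, so $Y$ and $K$ are invertible. Let $y_j$ denote the $j$-th row of $Y$, viewed as a vector. By (P2), $|y_j|\le1+o(1)$.

Fix $j$. Put $P(\omega)=\Phi_l(w_j'\cdot\omega)$ and $b=(\nu_n(\omega_1Pp_i))_i/h[n]$. Then
$$
b=Y^{\mathsf T}K\,\big(P(w_{j'}')\big)_{j'},\qquad\text{so}\qquad \big(P(w_{j'}')\big)_{j'}=YT^{-1}b .
$$
On the other hand, $(P(w_i))_i=y_j$. Replacing $\nu_n$ by $\nu_n^*$ as in Step 3, we get $b=Jy_j+o(1)$ in the Euclidean norm. Therefore
$$
1=P(w_j')=y_j^{\mathsf T}T^{-1}b=|y_j|^2+o(1),
$$
uniformly in $j$. By (P2), $y_j$ is within $o(1)$ of a coordinate vector, say the $i(j)$-th.

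The matrix $YT^{-1}Y^{\mathsf T}=K^{-1}$ is diagonal. If $i(j)=i(j')$ for some $j\ne j'$, its $(j,j')$ entry would be $\pm1+o(1)$. So $j\mapsto i(j)$ is a bijection. Relabel the neurons, and reverse $w_j'$ and reflect $h_j$ where necessary. Then (P3) gives
$$
\zeta:=\lambda\max_j|w_j'-w_j|\to0 .
$$

*Step 5: the profiles are determined.* Put $N=\lceil(\lambda/\varkappa)^{1/2}\rceil$, so that $N\varkappa\to\infty$ and $N/\lambda\to0$. For $n\ge N$ let
$$
\mu_n=\max_j\big|h_j[n]-\iota_jh[n]\big| ,
$$
and let $j$ attain the maximum. Test (12) with
$$
P(\omega)=\Phi_{\lfloor n/2d\rfloor}(w_j'\cdot\omega)\,(w_j'\cdot\omega)^{n\bmod2}\in\mathcal P_n .
$$
We have $D_n^{1/2}\|P\|_{L^2(S)}\le C$ and
$$
(\nu_n-\nu_n^*)(P)=\sum_i\big(h_i[n]-\iota_ih[n]\big)P(w_i')+h[n]\sum_i\iota_i\big(P(w_i')-P(w_i)\big).
$$
Use (P2) for the terms $i\ne j$, and Bernstein's inequality for $P(w_j')-P(w_j)$. Uniformly in $n\ge N$, this gives
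$$
(1-o(1))\,\mu_n\le C\beta_n+|h[n]|\,\big(o(1)+C\zeta n/\lambda\big).
$$
By (12) and (13), $\sum_{n\ge N}\mu_n^2\to0$.

Hence each $\iota_jh_j$ is within $o(1)$ of $h$ in $L^2(\varpi)$, modulo a polynomial of degree less than $N$. Lemma 6 applies for any choice $j=j(\ell)$, so its conclusion is uniform in $j$.

Fix $a>0$. Since $w_j'\to e_1$ uniformly, we obtain for large $\ell$
$$
A|\Delta v|+A|\Delta z|\le C_a\,AM\,e^{-ca\lambda/\log\lambda}\to0\qquad\text{on }\Omega\cap\{|x_1|\ge a\}.
$$
The sequence $A\Delta(v-z)$ is thus bounded in $L^2(\Omega)$ and tends to zero almost everywhere. It converges weakly to zero, which is [R2]. ∎

### 4.4 Collapse of the minimisers

**Theorem 8 (Failure below the critical width).** Assume one of the following:

(a) $\sigma=\sin$, $d\ge2$ and $\liminf M\varepsilon^2=0$;

(b) $\sigma=\tanh$, $d\ge3$ and $\liminf M\varepsilon^2\log^2(1/\varepsilon)=0$.

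Then for all $f$ in a residual subset of $H^{-1}(\mathbb R^d)$ we have $u\ne0$, and yet
$$
\liminf_{\ell\to\infty}\ \sup\big\{\|v\|_{H^1(\Omega)}:\ v\text{ is an }(M,\tau,\eta)\text{-minimiser for }f_\varepsilon,\ 0\le\tau\le1\big\}=0 .
$$

**Proof.** Pass to a subsequence along which Proposition 5 or 7 applies. For $j\ge1$, let $O_{\ell,j}$ be the interior of the set of $f$ for which the supremum above is at most $1/j$.

Take $g\in C_c^\infty(\mathbb R^d)$, and let $f^{(\ell)}$ be as in [R3]. The set
$$
\big\{f:\ \|\rho_\varepsilon*(f-g-f^{(\ell)})\|<1/\ell\big\}
$$
is an open neighbourhood of $g+f^{(\ell)}$. For any choice of one element from each of these sets, the mollified data satisfy $F_\ell+A\Delta z\to g$ in $L^2(\Omega)$. By Proposition 4, the whole neighbourhood lies in $O_{\ell,j}$ for large $\ell$.

Since $f^{(\ell)}\to0$, the open set $\bigcup_{\ell\ge j}O_{\ell,j}$ is dense. Intersect these sets over $j$, and with the open dense set of data for which $u\ne0$. Baire's theorem completes the proof. ∎

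## 5 One-dimensional problems

Let $d=1$, $\sigma=\mathrm{ReLU}^k$ and $r=k-1$. Denote by $S_n$ the set of splines of degree at most $r-1$ on $(0,1)$ with at most $n$ simple knots, and put $e_n(F)=\inf_{y\in S_n}\|F-y\|$.

The second derivatives of elements of $V_m$ lie in $S_m$. They include $S_{m-r}$, because $r$ neurons with knots outside $(0,1)$ generate the polynomials. Hence
$$
e_m(F)^2\le E_m(F)\le e_{m-r}(F)^2 . \tag{15}
$$
A break point with no continuity requirement is an $L^2$ limit of $r$ simple knots. Piecewise polynomial approximation therefore gives
$$
e_n(F)\le Cn^{-s}\|F\|_{H^s(0,1)},\qquad s=0,\dots,r . \tag{16}
$$

### 5.1 Stability for every width

**Proposition 9.** There are $c,C,m_0$, depending only on $k$, such that every $\eta$-minimiser $v$ of width $m\ge m_0$ satisfies
$$
\|v-u^F\|_{H^1(0,1)}^2\le C\Big(\eta+\frac{e_{\lfloor cm\rfloor}(F)^2}{m}\Big).
$$

**Proof.** By Proposition 2 and (15), it suffices to bound $e_{m-r}^2-e_{m+k}^2$. This follows by adding $r+k$ instances of the inequality
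$$
e_{n-1}^2-e_n^2\le\frac Cn\,e_{n''}^2,\qquad n''=\Big\lfloor\frac n{4r+2}\Big\rfloor, \tag{17}
$$
which we now prove for large $n$.

Fix $\delta>0$. Choose knots $t_1<\dots<t_n$ such that the orthogonal projection $y$ of $F$ onto the corresponding spline space satisfies $\|F-y\|^2\le e_n^2+\delta$. Choose also $\tilde y\in S_{n''}$ with $\|F-\tilde y\|^2\le e_{n''}^2+\delta$.

Form $\lfloor n/(2r+1)\rfloor$ disjoint groups of $2r+1$ consecutive knots. At least half of the intervals spanned by these groups contain no knot of $\tilde y$. On one of them, say $J=[t_{j-r},t_{j+r}]$, the spline $\tilde y$ coincides with a polynomial $p$, and
$$
\|y-p\|_{L^2(J)}^2\le\frac Cn\big(e_{n''}^2+\delta\big).
$$

Expand $y-p=\sum a_iN_i$ in B-splines, with $\operatorname{supp}N_i=[t_i,t_{i+r}]$. By de Boor's local stability estimate [24, Chapter 5],
$$
\|a_iN_i\|\le C\|y-p\|_{L^2(t_i,t_{i+r})},
$$
with $C$ depending only on $r$.

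Only $N_{j-r},\dots,N_j$ have a knot at $t_j$, and they are supported in $J$. Thus $y'=y-\sum_{i=j-r}^ja_iN_i$ belongs to $S_{n-1}$. By orthogonality,
$$
e_{n-1}^2\le\|F-y'\|^2=\|F-y\|^2+\|y-y'\|^2\le e_n^2+\delta+\frac Cn\big(e_{n''}^2+\delta\big).
$$
Letting $\delta\to0$ gives (17). ∎

### 5.2 Distribution of the knots

**Lemma 10.** There are $c_0,N_0$, depending only on $k$, with the following property. Let $Q\subset(0,1)$ be an open interval. Suppose that $(0,1)\setminus Q$ contains $M+1$ disjoint open intervals of length $h$, on each of which $F\in C^r$ and $\mu\le|F^{(r)}|\le4\mu$. Suppose also that, for some $n\ge0$,
$$
\inf_{y\in S_n}\|F-y\|_{L^2(Q)}^2+\eta<c_0\,\mu^2h^{2r+1}.
$$
Then every $\eta$-minimiser of any width $m\le M$ has at most $n+N_0$ knots in $Q$.

**Proof.** Let $v$ be such a minimiser, and put $y=-v''$. One of the $M+1$ intervals, say $J$, contains no knot. Test $F-y$ against the $r$-th derivative of a nonnegative bump function scaled to $J$. Since $F^{(r)}$ has constant sign on $J$, we obtain
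$$
\|F-y\|_{L^2(J)}^2\ge2c_0\,\mu^2h^{2r+1}, \tag{18}
$$
with $c_0>0$ depending only on $r$.

Replace $y$ on $J$ by Taylor polynomials of $F$ on $K$ equal subintervals. The squared error on $J$ is then at most $16K^{-2r}\mu^2h^{2r+1}$. Fix $K=K(r)$ so that this is at most $c_0\mu^2h^{2r+1}$. On $Q$, replace $y$ by a nearly best approximation from $S_n$. The resulting function $y'$ satisfies
$$
\|F-y'\|^2<\|F-y\|^2-\eta\le E_m(F).
$$

If $y$ has $\nu$ knots in $Q$, then $y'$ lies in the closure of $S_{m'}$, where $m'=m-\nu+n+r(K+3)$. If $\nu\ge n+r(K+4)$, then $m'\le m-r$, and we contradict (15). So we may take $N_0=r(K+4)$. ∎

We write $\mathcal Z_N(Q)$ for the set of piecewise polynomials on $Q$ of degree at most $k$ with at most $N$ break points. It is closed in $L^2(Q)$, as one sees by extracting convergent break points. It is also invariant under scalar multiplication and under the addition of affine functions.

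### 5.3 Convergence of the minimisers

**Theorem 11 (Exact thresholds).** Let $d=1$ and $\sigma=\mathrm{ReLU}^k$, and let $u_\ell$ be $\eta$-minimisers of width $M$ for the data $f_\varepsilon$.

(a) If $\liminf M^{2k-1}\varepsilon^{2k}>0$, then $u_\ell\to u$ in $H^1(0,1)$ for every $f\in H^{-1}(\mathbb R)$.

(b) If $\liminf M^{2k-1}\varepsilon^{2k}=0$, there is $f\in H^{-1}(\mathbb R)$, compactly supported in $(0,1)$, with the following property. Along a subsequence, all $\eta$-minimisers of all widths $m\le M$ stay at a fixed positive $L^2$ distance from $u$.

(c) Let $f=g+\delta_{x_0}$, with $x_0\in(0,1)$ and $g\in L^2(\mathbb R)$. Suppose that $g$ is not piecewise polynomial on some interval $Q$ with $\overline Q\subset(0,1)\setminus\{x_0\}$. If $M^{2k-1}\varepsilon\to\infty$, then $u_\ell\to u$ in $H^1$. Otherwise $u_\ell$ does not converge to $u$ in $L^2$.

**Proof.** (a) Proposition 9, (16) with $s=r$, and (1) give
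$$
\|u_\ell-u^{f_\varepsilon}\|_{H^1}^2\le C\eta+o\big(M^{-(2k-1)}\varepsilon^{-2k}\big)\to0 .
$$

(b) Replace $M$ by $\max\{M,\lceil1/\varepsilon\rceil\}$, and pass to a subsequence along which $\kappa:=M^{2k-1}\varepsilon^{2k}\to0$. Note that $\kappa\ge\varepsilon$.

Let $X$ be the closure of $C_c^\infty(1/8,7/8)$ in $H^{-1}(\mathbb R)$, and let $Q=(1/4,3/8)$. Choose $\chi\in C_c^\infty(7/16,7/8)$ equal to $1$ near $[1/2,3/4]$. Put
$$
f^{(\ell)}=\kappa^{1/4}\big(\chi(x)\sin(\xi_0x/\varepsilon)\big)',
$$
so that $f^{(\ell)}\to0$ in $X$.

Fix $g\in C_c^\infty(1/8,7/8)$, and let $F$ be any function within distance $1$ of $\rho_\varepsilon*(g+f^{(\ell)})$ in $C^r[0,1]$. Then $F$ is uniformly bounded on $Q$. On $[1/2,3/4]$,
$$
F^{(r)}(x)=a\cos(\xi_0x/\varepsilon+\varphi)+O(1),\qquad a\asymp\kappa^{1/4}\varepsilon^{-k}\to\infty,
$$
for some phase $\varphi$.

Since $M\varepsilon\ge1$, the part of $[1/2,3/4]$ where the cosine has modulus at least $1/2$ contains $M+1$ disjoint intervals of length $h\asymp1/M$. On them the hypothesis of Lemma 10 holds with $\mu=a/3$, and
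$$
\mu^2h^{2r+1}\asymp\kappa^{-1/2}\to\infty .
$$
So, for large $\ell$, the lemma applies with $n=0$ to all data in a neighbourhood of $g+f^{(\ell)}$ in $X$. For these data, all $\eta$-minimisers of width at most $M$ restrict to elements of $\mathcal Z_{N_0}(Q)$.

By Baire's theorem, as in the proof of Theorem 8, this happens for infinitely many $\ell$ on a residual subset of $X$. That subset meets the nonempty open set of data with $u|_Q\notin\mathcal Z_{N_0}(Q)$. Any datum in the intersection has the required property.

(c) Approximating $\rho_\varepsilon(\cdot-x_0)$ on a uniform partition of an interval of length $O(\varepsilon)$ containing its support gives
$$
e_n(f_\varepsilon)\le C\|g\|_{L^2(\mathbb R)}+Cn^{-r}\varepsilon^{-1/2}.
$$
Proposition 9 then yields
$$
\|u_\ell-u^{f_\varepsilon}\|_{H^1}^2\le C\big(\eta+M^{-1}+M^{-(2k-1)}\varepsilon^{-1}\big),
$$
which proves convergence.

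Conversely, suppose that $M^{2k-1}\varepsilon$ is bounded along a subsequence. Choose an interval $I$ on which $a\le|\rho^{(r)}|\le2a$ for some $a>0$. Since $|(\rho_\varepsilon*g)^{(r)}|\le C\varepsilon^{-r-1/2}$, we may use Lemma 10 on $x_0+\varepsilon I$ with
$$
\mu=\tfrac34a\,\varepsilon^{-r-1},\qquad h=\frac{\varepsilon|I|}{M+1}.
$$
Here $\mu^2h^{2r+1}\ge c'>0$. Fix $n$ so large that $g$ has squared $L^2(Q)$ distance less than $c_0c'/2$ from $S_n$. Since $f_\varepsilon\to g$ in $L^2(Q)$, the lemma gives $u_\ell|_Q\in\mathcal Z_{n+N_0}(Q)$ for large $\ell$ in the subsequence. This closed set does not contain $u|_Q$, because $-u''=g$ on $Q$. ∎

The same two tools determine how far the Céa-type estimate of [1, Section 3.1] improves in weaker norms.

**Corollary 12 (Unmollified data).** Let $d=1$, $\sigma=\mathrm{ReLU}^k$ and $s\in\{0,\dots,k-1\}$. There are $c,C>0$ such that the following holds for large $m$ and $\eta\le c\,m^{-2s-1}$. If $\|F\|_{H^s(0,1)}\le1$, then every $\eta$-minimiser $v$ of width $m$ satisfies
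$$
\|v-u^F\|_{H^1}\le Cm^{-s-1/2}.
$$
For some such $F$, every $\eta$-minimiser of width $m$ satisfies
$$
\|v-u^F\|_{L^2}\ge c\,m^{-s-1/2}.
$$

**Proof.** The upper bound follows from Proposition 9 and (16).

For the lower bound, take $Q$ and $\chi$ as in the proof of Theorem 11(b), a nonzero $g\in C_c^\infty(Q)$, and
$$
F=c_1m^{-s}\big(\chi(x)\cos mx+c_2m^{-1/2}g\big).
$$
For small fixed $c_1,c_2,c>0$ we have $\|F\|_{H^s}\le1$, and Lemma 10 applies with $n=0$, $\mu=c_1m^{r-s}/2$ and $h\asymp1/m$. So $v|_Q\in\mathcal Z_{N_0}(Q)$.

On $Q$, the solution $u^F$ differs from $c_1c_2m^{-s-1/2}u^g$ by an affine function. Since $u^g|_Q$ has positive distance from $\mathcal Z_{N_0}(Q)$, the lower bound follows. ∎

**Remark 13 (Comparison with linear spaces).** Let $k\ge3$, and freeze the knots on a uniform grid of $m$ cells. The minimiser then satisfies $-v''=P_mf_\varepsilon$, where $P_m$ is the $L^2$ projection onto a space of continuous splines.

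By the inverse inequality, $P_m$ is uniformly bounded on $H^1(0,1)$. By duality and density, $P_m$ tends strongly to the identity on $(H^1(0,1))'$. For the data in Theorem 11(b) and (c), $f_\varepsilon$ converges to $f$ in this dual space. Hence $v\to u$ in $H^1$ whenever $m\to\infty$ and $\varepsilon\to0$, with no relation between the two.

In the setting of Corollary 12, the usual duality argument gives the uniform grid an $H^1$ error of order $m^{-s-1}$. Optimising the knots thus costs half an order in the worst case.

**Remark 14 (Convergence with diverging loss).** For the point source of Theorem 11(c), divide $x_0+\varepsilon I$ into $2M$ equal intervals. At least $M$ of them contain no knot, and (18) gives
$$
E_M(f_\varepsilon)\ge c\,\varepsilon^{-1}M^{-(2k-2)}.
$$
In the range $\varepsilon^{-1/(2k-1)}\ll M\ll\varepsilon^{-1/(2k-2)}$, the minimal loss therefore tends to infinity, while the minimisers converge in $H^1$. The optimal coupling cannot be reached by an argument that starts from uniformly bounded energies.

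## References

1. D. Gazoulis, I. Gkanis, C. G. Makridakis. On the stability and convergence of Physics Informed Neural Networks. arXiv:2308.05423.
2. E. Zuazua. The coercivity gap in neural PDE solvers: parameter escape and functional convergence. arXiv:2606.04018.
3. C. G. Makridakis. Variational principles and machine learning: a numerical analysis and PDE perspective. arXiv:2611.34314.
4. T. Führer, N. Heuer, M. Karkulik. MINRES for second-order PDEs with singular data. *SIAM J. Numer. Anal.* 60, 2022.
5. A. Bonito, R. DeVore, G. Petrova, J. W. Siegel. Convergence and error control of consistent PINNs for elliptic PDEs. arXiv:2406.09217.
6. N. Doumèche, G. Biau, C. Boyer. On the convergence of PINNs. arXiv:2305.01240.
7. A. Langer. The ill-posed foundations of physics-informed neural networks and their finite-difference variants. arXiv:2601.07017.
8. T. Luo, Q. Zhou. On residual minimization for PDEs: failure of PINN, modified equation, and implicit bias. arXiv:2310.18201.
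9. J. Müller, M. Zeinhofer. Notes on exact boundary values in residual minimisation. arXiv:2105.02550.
10. M. Reyna, A. Tartakovsky. Physics-informed neural networks and radial basis functions for PDEs with Dirac delta sources. arXiv:2606.12735.
11. L. K. Jones. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Ann. Statist.* 20, 1992.
12. A. R. Barron, A. Cohen, W. Dahmen, R. A. DeVore. Approximation and learning by greedy algorithms. *Ann. Statist.* 36, 2008.
13. S. Kunis, T. Peter, T. Römer, U. von der Ohe. A multivariate generalization of Prony's method. *Linear Algebra Appl.* 490, 2016.
14. S. Kunis, H. M. Möller, U. von der Ohe. Prony's method on the sphere. *SMAI J. Comput. Math.* S5, 2019.
15. B. F. Logan, L. A. Shepp. Optimal reconstruction of a function from its projections. *Duke Math. J.* 42, 1975.
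16. P. P. Petrushev. Approximation by ridge functions and neural networks. *SIAM J. Math. Anal.* 30, 1998.
17. K. I. Oskolkov. Ridge approximation, Chebyshev–Fourier analysis and optimal quadrature formulas. *Proc. Steklov Inst. Math.* 219, 1997.
18. V. E. Maiorov. On best approximation by ridge functions. *J. Approx. Theory* 99, 1999.
19. T. Lyche, K. Mørken. A data-reduction strategy for splines with applications to the approximation of functions and data. *IMA J. Numer. Anal.* 8, 1988.
20. D. L. Barrow, P. W. Smith. Asymptotic properties of best $L_2[0,1]$ approximation by splines with variable knots. *Quart. Appl. Math.* 36, 1978.
21. G. C. Hsiao, W. L. Wendland. *Boundary Integral Equations.* Springer, 2008.
22. P. Borwein, T. Erdélyi. Nikolskii-type inequalities for shift invariant function spaces. *Proc. Amer. Math. Soc.* 134, 2006.
23. G. Szegő. *Orthogonal Polynomials.* 4th ed., American Mathematical Society, 1975.
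24. R. A. DeVore, G. G. Lorentz. *Constructive Approximation.* Springer, 1993.
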